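# The Price of a Switching Budget in Time-Fuel Optimal Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable single input linear time invariant (LTI) system of order $n\ge2$, with distinct, real, non-zero eigenvalues, is to be steered to the origin at cost $\int_0^T(k+|u|)\,dt$, with $|u|\le1$ and $T$ free. We study the factor by which the optimal cost rises, at the worst initial state, when the input takes only the values $+1,0,-1$ and switches at most $r$ times. The factor is infinite for $r<n-1$ and equals one for $r\ge2n-1$. For every such system and every intermediate $r$, its growth exponent in $1/k$ as $k\to0$ is determined. The exponent depends only on $n$, $r$ and the number of unstable eigenvalues. For $n\le r\le2n-3$ it is at least $1/(n-1)$, and its largest value is $1-1/\lceil (n-1)/(r-n+1)\rceil$. For stable systems and $r=2n-2$, the factor has order $\log(1/k)/\log\log(1/k)$. The lower and upper bounds agree up to system-dependent constants, except for some systems with eigenvalues of both signs, where they agree up to a logarithm.

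**Index Terms:** Time-fuel optimal control, switching constraints, lower bounds, exponential sums.

## I. Introduction

Thrusters, valves and relays consume fuel while they are on and wear out when they switch. These two costs compete. For an LTI system of order $n$ with real eigenvalues, the time optimal control switches at most $n-1$ times but never rests [2]. Fuel optimal controls insert rests [3]–[5], and may switch about twice as often. Sarkar, Patil and Kar [1] list the candidate sequences for the time-fuel problem, which have at most $2n$ switchings. They also propose to meet a smaller switching budget by keeping only the shorter candidates. They do not estimate the resulting loss.

This article determines how far the number of switchings can be lowered, and at what cost. Throughout, the eigenvalues are distinct, real and non-zero, and the restricted input has three levels. The *price* of a budget $r$ is the largest ratio, over initial states, of the best cost within the budget to the optimal cost. For $r\ge n-1$, the time optimal control shows that the price is at most $1+1/k$, where $k$ is the weight on time. We prove the following.

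1. For $r=n-1$, the price equals $1+1/k$ whenever the system has a stable eigenvalue.
2. For $n\le r\le2n-3$, the price of every system grows as a positive power of $1/k$ when $k\to0$, up to a logarithm, and we find the exponent. The worst exponent is the staircase function $1-1/\lceil(n-1)/(r-n+1)\rceil$. It is attained when exactly one eigenvalue is stable.
3. For $r=2n-2$, the price has order $\log(1/k)/\log\log(1/k)$ for stable systems and equals one for all others.

Hence no budget below $2n-1$ gives, for all systems of order $n$, an approximation factor independent of $k$.

Earlier work on limited switching concerns different questions. Limit cycles with few switchings for coupled double integrators are designed in [6]. Chattering controls are approximated in [7] by controls of growing total variation. The error made in rounding a relaxed control under a switching limit is bounded in [8]. We know of no earlier sharp estimate for an exact transfer with a fixed budget between $n-1$ and $2n-1$.

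Two classical devices are used. Controls are parametrized by signed arc lengths so that Borsuk's theorem applies, as in the proof of the Hobby–Rice theorem in [9]. Exponential sums are factorized by Laguerre's argument for the rule of signs [10].

## II. Mathematical Notation and Preliminaries

Fix non-zero reals $\lambda_1>\dots>\lambda_n$, of which $q$ are positive. Put $M=\max|\lambda_i|$ and $\nu=\min|\lambda_i|$. The letters $c,C$ denote positive constants that depend only on the $\lambda_i$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Vectors carry the maximum norm, and $e_n$ is the last unit vector.

For a bounded, compactly supported function $u$, let
$$v(t)=(e^{-\lambda_1t},\dots,e^{-\lambda_nt}),\qquad \Phi(u)=\int_0^\infty v(t)u(t)\,dt .$$
Let $V_d$ be the space of functions $p(t)=\sum_{i\le d}a_ie^{-\lambda_it}$. Put $\|p\|=\sum|a_i|$ and $\langle p,x\rangle=\sum a_ix_i$. Then $\langle p,\Phi(u)\rangle=\int pu$ and $\langle p,v(t)\rangle=p(t)$. For $0<h\le1$, define
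$$\|p\|_{[0,h]}=\max_{[0,h]}|p|,\qquad |x|_{d,h}=\sup\{|\langle p,x\rangle|:\ p\in V_d,\ \|p\|_{[0,h]}\le1\}.$$

**Lemma 1.** *Let $1\le d\le n$.*

*(i) For any reals $z_1,\dots,z_{d-1}$, repetitions allowed, there is $p\in V_d$ with*
$$p(t)=w(t)\prod_j(t-z_j),\qquad w(t)=\int e^{-\lambda t}\,d\pi(\lambda),$$
*where $\pi$ is a probability measure on $[\lambda_d,\lambda_1]$. We call $p$ the test function with zeros $z_j$.*

*(ii) If all $z_j\ge0$, then $\|p\|\le C|p(-1)|$.*

*(iii) For $0<h\le1$, we have $|v(-h)|_{n,h}\le C$ and $|x|_{d,h}\le Ch^{1-n}\max_{i\le d}|x_i|$.*

*Proof.* (i) Choose a non-zero $p\in V_d$ with the prescribed zeros. It is the transform $f(t)=\int e^{-\lambda t}d\omega(\lambda)$ of a signed measure on $[\lambda_d,\lambda_1]$ with at most $d-1$ sign changes. If such a transform vanishes at $z$, then $G(\lambda)=\int_{(-\infty,\lambda]}e^{-\lambda'z}d\omega(\lambda')$ vanishes outside $[\lambda_d,\lambda_1]$. Integration by parts gives
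$$f(t)=(t-z)\int e^{-\lambda t}e^{\lambda z}G(\lambda)\,d\lambda .$$
Since $G$ starts and ends at zero, Rolle's argument shows that it has at least one sign change fewer than $\omega$. After all $d-1$ zeros are divided out, the measure has constant sign and can be normalized. In particular,
$$w>0,\qquad w(0)=1,\qquad w(t)\le e^{M|t-t'|}w(t'). \tag{1}$$

(ii) Equivalence of norms and (1) give $\|p\|\le C\|p\|_{[0,1]}\le C\prod(1+z_j)\le C|p(-1)|$.

(iii) Interpolate an arbitrary $p\in V_d$ at the nodes $jh/d$, $1\le j\le d$. The fundamental functions are multiples of test functions. Hence (1) gives
$$|p(t)|\le C(1+|t|/h)^{d-1}\|p\|_{[0,h]}\qquad(|t|\le1).$$
Taking $t=-h$ proves the first bound. Taking the maximum over $[0,1]$ gives $\|p\|\le Ch^{1-n}\|p\|_{[0,h]}$, which proves the second. ∎

The next lemma is Borsuk's odd degree theorem [11, Theorem 4.1], combined with homotopy invariance of the degree.

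**Lemma 2.** *Let $\Omega$ be a bounded, open, symmetric neighborhood of $0$ in $\mathbb R^d$, and let $f:\overline\Omega\to\mathbb R^d$ be continuous and odd. If the segment from $0$ to $x$ misses $f(\partial\Omega)$, then $x\in f(\Omega)$.*

## III. Problem Formulation

Consider the controllable system
$$\dot x=Ax+Bu,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad |u|\le1,\qquad n\ge2 .$$
After scaling the coordinates, $B=-(1,\dots,1)^{\mathsf T}$. A control on $[0,T]$, extended by zero, then steers $x$ to the origin exactly when $\Phi(u)=x$. Let $\mathcal R_0$ be the set of states for which this is possible.

The *fuel* of $u$ is $F=\int|u|$, and its cost is $kT+F$, where $k>0$. The least cost for $x\in\mathcal R_0$ is denoted by $J(x)$. It is attained, by weak compactness.

A *three-level control* is piecewise constant with values in $\{-1,0,1\}$. Its maximal intervals of constancy are *arcs*. An arc is a *rest* if $u=0$ on it, and is *active* otherwise. A *switching* is a discontinuity in $(0,T)$, so a direct reversal from $+1$ to $-1$ counts once. A final rest can be deleted, so we always take the last arc to be active.

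**Problem 1 (Price of a Switching Budget).** Let $J_r(x)$ be the infimum of the cost over three-level controls with at most $r$ switchings that steer $x$ to the origin. Estimate
$$P_r(k)=\sup_{x\in\mathcal R_0\setminus\{0\}}\frac{J_r(x)}{J(x)} .$$

We write $K=1/k$. Estimates that involve $k$ and unspecified constants are asserted for all $k$ below a threshold depending on the eigenvalues.

### A. Consequences of the Maximum Principle

The following facts come from the classical zero counting argument (cf. [1]–[3]).

**Proposition 1.** *For every $k>0$:*

*(i) $P_r(k)\le1+1/k$ if $r\ge n-1$;*

*(ii) $P_r(k)=1$ if $r\ge2n-1$, or if $r=2n-2$ and $q\ge1$.*

*Proof.* (i) The time optimal control is bang-bang with at most $n-1$ switchings [2]. It costs $(1+k)T_{\min}$, while $J\ge kT_{\min}$.

(ii) By the maximum principle, an optimal control maximizes $\psi(t)u-p_0|u|$ pointwise. Here $\psi\in V_n$ and $p_0\in\{0,1\}$ are not both zero. If $p_0=0$, there are at most $n-1$ switchings.

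If $p_0=1$, rests and active arcs alternate, and every switching is a zero of $\psi-1$ or $\psi+1$. By the rule of signs [10], each of these sums has at most $n$ real zeros. Equality requires its $n+1$ coefficients, ordered by exponent, to be non-zero and alternating. This cannot hold for both sums, so there are at most $2n-1$ switchings.

Suppose there are exactly $2n-1$. Then all coefficients of $\psi$ are non-zero, all real zeros of $\psi^2-1$ lie in $(0,T)$, and the first arc is a rest. Thus $|\psi|<1$ on $(-\infty,0]$, which forces $q=0$. ∎

### B. Indices of a Budget

For $n-1\le r\le2n-2$, write $r=n-1+s$ and put
$$m=\Big\lceil\frac n{s+1}\Big\rceil,\qquad\text{and, for } s\ge1,\qquad \mu=\max\Big\{1,\Big\lceil\frac qs\Big\rceil\Big\}.$$
The $s$ spare switchings allow $s$ rests, and hence $s+1$ bursts of activity. The index $m$ arises from sharing all modes among these bursts. The index $\mu$ arises from sharing the unstable modes among $s$ bursts and reserving the last one for the stable modes.

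A third index accounts for bursts placed at different time scales.

**Definition 1.** For $1\le s\le n-2$, let $\gamma=\gamma(n,s)$ be the least $\alpha\ge0$ for which there are integers $n_0,\dots,n_s\ge0$ with sum $n$, and reals $0=\sigma_0\le\dots\le\sigma_s\le\alpha$, such that
$$n_i(1-\alpha+\sigma_i)\le1+\sigma_i+\sum_{j<i}n_j(\sigma_i-\sigma_j),\qquad i=0,\dots,s. \tag{2}$$

Thus $\gamma$ is the least value of finitely many linear programs, and it is rational.

**Lemma 3.** *For $1\le s\le n-2$, we have $\frac1{n-1}\le\gamma\le1-\frac1m$. Equality holds on the left if $s=n-2$, and on the right if $s=1$.*

*Proof.* For the upper bound, take all $\sigma_i=0$ and all $n_i\le m$.

For the lower bound, note that some $n_i\ge2$. For this $i$ and $\alpha\le1$, (2) gives $2(1-\alpha+\sigma_i)\le1+(n-1)\sigma_i$. Hence $1\le2\alpha+(n-3)\sigma_i\le(n-1)\alpha$. When $s=n-2$, equality is reached by $(n_i)=(1,\dots,1,2)$ and $(\sigma_i)=(0,\dots,0,\alpha)$.

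When $s=1$, (2) gives $n_0(1-\alpha)\le1$. If $n_1>n_0$, it also gives $n_1(1-\alpha)\le1$. In both cases $\alpha\ge1-1/m$. ∎

## IV. Construction of Controls with Few Switchings

### A. Burst Families

Choose a length $\tau>0$ and *sites* $0=t_0<\dots<t_g$ with $t_{i+1}-t_i\ge2\tau$. Choose also integer weights $n_i\ge0$ with sum $d\le n$. Let
$$\Omega=\Big\{y=(y_{ij})_{0\le i\le g,\ 1\le j\le n_i}:\ \sum_j|y_{ij}|<\tau\text{ for all }i\Big\}\subset\mathbb R^d .$$
For $y\in\overline\Omega$, *burst* $i$ starts at $t_i$ and consists of consecutive pieces of length $|y_{ij}|$ and value $\operatorname{sgn}y_{ij}$. Let $u_y$ be the sum of the bursts.

The map $y\mapsto u_y$ is odd and continuous in $L_1$. Each $u_y$ has at most $d$ active arcs and $g$ rests, hence at most $d+g-1$ switchings.

**Lemma 4.** *Let $\tau\le h\le1$ and $\bar t_i=\max(h,t_i)$. Assume $t_g\le n$ or $q=0$. For each $y\in\partial\Omega$ there is an index $i$ with $n_i\ge1$ and*
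$$|\Phi(u_y)|_{d,h}\ge c\,\tau^{n_i}\,\bar t_i^{\,1-n_i}\prod_{j\ne i}\Big(\frac{|t_i-t_j|}{\bar t_j}\Big)^{n_j}. \tag{3}$$

*Proof.* Some burst $i$ has length $\tau$. Number all $d$ pieces in temporal order, and fix a piece $b$ of positive length in burst $i$.

Assign one zero to each piece $a\ne b$. If the value on $a$ is $(-1)^{a-b}$ times the value on $b$, put the zero at the end of $a$ nearer to $b$. Otherwise put it at the farther end. For a piece of length zero, the ends coincide. The interiors of $a$ and $b$ are separated by $|a-b|$ zeros in the first case and by $|a-b|-1$ in the second. Therefore the test function $p\in V_d$ with these zeros makes $pu_y$ of constant sign.

Burst $i$ holds $n_i-1$ zeros, and burst $j\ne i$ holds $n_j$. A monic polynomial of degree $n_i-1$ has $L_1$ norm at least $c\tau^{n_i}$ on an interval of length $\tau$. Hence
$$|\langle p,\Phi(u_y)\rangle|\ge\int_{t_i}^{t_i+\tau}|p|\ge c\,\tau^{n_i}\prod_{j\ne i}|t_i-t_j|^{n_j}\min_{[t_i,t_i+\tau]}w .$$
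The last minimum is at least $c$. This follows from (1) if $t_g\le n$, and from the monotonicity of $w$ if $q=0$. Finally, $\|p\|_{[0,h]}\le C\,\bar t_i^{\,-1}\prod_j\bar t_j^{\,n_j}$. Dividing gives (3). ∎

For equally spaced sites $t_i=ih$ with $g<n$, $\tau\le h/2$ and all $n_i\le\ell$, the estimate becomes
$$|\Phi(u_y)|_{d,h}\ge c\,h(\tau/h)^{\ell}\qquad(y\in\partial\Omega). \tag{4}$$
Take $d=n$, $g=s$, $\ell=m$ and $\tau=Ch\rho^{1/m}$. For $0\le s\le n-1$ and $h\le1$, Lemma 2 then gives
$$|x|_{n,h}\le\rho h,\quad 0<\rho\le c\quad\Longrightarrow\quad J_r(x)\le Ch\,(k+\rho^{1/m}). \tag{5}$$

The next lemma removes all the stable modes with one late burst.

**Lemma 5.** *Let $q<n$, $0<\delta\le1$ and $x=\Phi(u^*)$ with $|u^*|\le1$. Let $u_y$ be a burst family with $d=q$. Suppose that $u^*$ and all $u_y$ vanish after time $H$, and that*
$$\max_{i\le q}|\Phi_i(u_y)-\theta x_i|\ge\delta\qquad(y\in\partial\Omega,\ 0\le\theta\le1). \tag{6}$$
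*For $q=0$, take $u_y=0$ and omit (6). Then $x=\Phi(u_y+u')$ for some $y$ and some burst $u'$ with at most $n-q$ arcs. This burst has length at most $\delta/2$, starts after $H$, and ends before $C(1+H+\log(1/\delta))$.*

*Proof.* Add a site $L>H$ carrying $n-q$ pieces of total length at most $\delta/2$. Let $\Omega'$ be their parameter domain. We apply Lemma 2 on $\Omega\times\Omega'$.

The new burst changes each of the first $q$ coordinates by at most $\delta/2$. By (6), the image of $\partial\Omega\times\overline{\Omega'}$ misses the segment from $0$ to $x$.

On $\overline\Omega\times\partial\Omega'$, the new burst has full length. Apply (4), with $h=1$ and one site, to the subsystem formed by the last $n-q$ coordinates. Placed at time zero, the burst would contribute a vector of norm at least $c\delta^n$ to these coordinates. Placed at $L$, it contributes at least $c\delta^ne^{\nu L}$. Since $|\Phi(u_y)-\theta x|\le2He^{MH}$, the segment is missed for $L=C(1+H+\log(1/\delta))$. ∎

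### B. Upper Bounds

**Proposition 2.** *Let $0\le s\le n-1$ and $x\in\mathcal R_0\setminus\{0\}$. Put*
$$Q=J_r(x)/J(x),\qquad h=KJ(x),\qquad h_1=\min(h,1),\qquad h_2=\max(h,1).$$
*Let $\kappa=1$ if $q=n$, and $\kappa=e^{Mh}$ otherwise. For a suitable constant $c_0\in(0,1)$:*

*(a) If $\kappa h\le c_0K$, then $Q\le C\kappa^{1/m}K^{1-1/m}$.*

*(b) If $q<n$, $s\ge1$ and $h\le c_0K$, then $Q\le C\big(h^{-1}\log(K/h_1)+(K/h_2)^{1-1/\mu}\big)$.*

*(c) If $h\ge c_0K$, and either $s\ge1$ or $q=n$, then $Q\le C$.*

*(d) Let $1\le s\le n-2$. If $h\le K^{-\gamma}$, or if $h\le1$ and $q=0$, then $Q\le CK^\gamma$.*

*Proof.* An optimal control $u^*$ has horizon at most $h$ and fuel $F\le kh$. If $h\le1$, then $|x|_{d,h}\le kh$ for all $d$. For every $h$, we have $|x_i|\le kh$ when $i\le q$, and $|x|\le\kappa kh$. With Lemma 1(iii), this gives
$$|x|_{n,h_1}\le C\kappa kh,\qquad |x|_{q,h_1}\le Ckh. \tag{7}$$

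(a) Apply (5) at scale $h_1$ with $\rho=C\kappa kh_2$, and divide by $J(x)=kh_1h_2$.

(b) If $q\ge1$, use the $s$ sites $0,h_1,\dots,(s-1)h_1$, with weights at most $\mu$ and total weight $q$. Put $\tau=C_1h_1(kh_2)^{1/\mu}$, with $C_1$ large. For small $c_0$ and $k$, we have $\tau\le h_1/2$. By (4) and (7),
$$|\Phi(u_y)-\theta x|_{q,h_1}\ge kh\qquad(y\in\partial\Omega,\ 0\le\theta\le1).$$
Lemma 1(iii) now gives (6) with $\delta=ckh_1^n\le kh$. If $q=0$, use the same $\delta$.

Lemma 5, with $H=nh$, yields a control with at most $n$ active arcs and $s$ rests. Its cost is at most
$$Ck\big(h+\log(K/h_1)\big)+Ch_1(kh_2)^{1/\mu}.$$
Division by $kh$ proves (b).

(c) Suppose $q\ge1$. Use a single site of weight $q$, with $\tau=C_1(F+1)$. For $y\in\partial\Omega$, choose $p\in V_q$ with $\|p\|=1$ and $pu_y\ge0$. Then
$$\langle p,\Phi(u_y)-\theta x\rangle\ge\int_0^\tau|p|(1-|u^*|)-e^{-\nu\tau}/\nu .$$
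There is an integer $0\le j\le2F$ with $\int_j^{j+1}|u^*|\le1/2$.

By weak compactness, and because non-zero elements of $V_q$ have finitely many zeros, $\int_0^1|\tilde p|f\ge c\|\tilde p\|$ whenever $\tilde p\in V_q$, $0\le f\le1$ and $\int_0^1f\ge1/2$. Apply this to $\tilde p=p(j+\cdot)$, whose norm is at least $e^{-Mj}$. The integral above is then at least $ce^{-2MF}$. For large $C_1$, (6) follows with $\delta=ce^{-2MF}$.

Now use Lemma 2 if $q=n$. If $q<n$, use Lemma 5 with $H=\max(h,\tau)$; this step also covers $q=0$. The resulting cost is at most $C(1+F+kh)$. This is at most $CJ(x)$, since $J(x)\ge c_0$.

(d) Take $n_i,\sigma_i$ satisfying (2) with $\alpha=\gamma$. Put
$$t_i=ihK^{\sigma_i},\qquad \tau=C_1hK^{\gamma-1},\qquad C_1\ge1 .$$
Since $\gamma<1$, we have $\tau\le h/2$ for small $k$, and Lemma 4 applies. Moreover,
$$\bar t_i\asymp hK^{\sigma_i},\qquad |t_i-t_j|\asymp hK^{\max(\sigma_i,\sigma_j)}\quad(i\ne j).$$
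The right side of (3) is therefore at least $cC_1hK^{E_i}$, where by (2)
$$E_i=-n_i(1-\gamma+\sigma_i)+\sigma_i+\sum_{j<i}n_j(\sigma_i-\sigma_j)\ge-1 .$$
For large $C_1$, this exceeds $kh\ge|x|_{n,h}$. Lemma 2 gives a control with at most $r$ switchings and cost at most $k(t_s+\tau)+(s+1)\tau\le CK^\gamma kh$. ∎

## V. Characterization of the Price

### A. Hard Initial States

The lower bounds use the states
$$x=\varepsilon v(-h)+(-1)^{n-1}Re_n,\qquad \varepsilon>0,\quad 0<h\le1,\quad R\ge0. \tag{8}$$
The first term is the state left by an impulse that struck the system $h$ time units earlier. When $\lambda_n<0$, a large second term forces a long wait.

**Lemma 6.** *A three-level control that steers the state (8) to the origin changes sign at least $n-1$ times. Suppose it has at most $n-1+s$ switchings, horizon $T$ and fuel $F$. Then its support is covered by intervals $[t_i,t_i+F]$, where*
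$$0=t_0\le t_1\le\dots\le t_s\le T,\qquad t_s\ge T-F .$$

*Proof.* Suppose $u$ has $j\le n-2$ sign changes, ignoring rests. Choose points $0<z_1<\dots<z_j$ at which they occur. Let $p$ be the test function with these zeros and the additional zero $-h$. Then $\int pu$ is non-zero and has the sign of the last arc.

If $j\le n-3$, then $p\in V_{n-1}$, so $\langle p,x\rangle=0$. This is a contradiction.

If $j=n-2$, let $p_1\in V_{n-1}$ be the test function with zeros $z_1,\dots,z_j$. The identity $\int p_1u=\varepsilon p_1(-h)$ shows that the last arc has sign $(-1)^n$. The last coefficient $a_n$ of $p$ is non-negative, since $p(t)>0$ for large $t$. Hence $(-1)^n\int pu=-Ra_n\le0$, again a contradiction.

Thus at least $n$ of the at most $n+s$ arcs are active, and there are at most $s$ rests. Take their right endpoints as $t_1,\dots,t_s$, padding the start of the list with zeros if necessary. ∎

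We need two bounds on the unrestricted cost. Lemma 1(iii) and (5), with $s=n-1$, give
$$J(\varepsilon v(-h))\le C(kh+\varepsilon)\qquad(\varepsilon\le ch). \tag{9}$$
Also, by controllability and a time shift, for every $x\in\mathbb R^n$ and $L\ge0$ there is a function $u$ with
$$\Phi(u)=x,\qquad \operatorname{supp}u\subset[L,L+1],\qquad \sup|u|\le C\max_ie^{\lambda_iL}|x_i|. \tag{10}$$

### B. Lower Bounds

**Proposition 3.** *Let $r=n-1+s$ with $0\le s\le n-1$.*

*(a) If $q=n$, or if $1\le q<n$, $s\ge1$ and $\mu\ge m$, then $P_r(k)\ge cK^{1-1/m}$.*

*(b) If $1\le q<n$ and $s\ge1$, then $P_r(k)\ge c(K/\log K)^{1-1/\mu}$.*

*(c) If $1\le s\le n-2$, then $P_r(k)\ge cK^\gamma$.*

*(d) If $q=0$ and $s=n-1$, then $P_r(k)\ge c\log K/\log\log K$.*

*Proof.* In each part we choose a state of the form (8). We then consider any three-level control $u$ within the budget that steers it to the origin, with $T,F,t_i$ as in Lemma 6. In (a), (b) and (d) we may assume $F\le1$, since the lower bounds to be proved for the cost are less than one.

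(a) Take $x=kv(-1)$, so that $J(x)\le Ck$ by (9). Let $p\in V_n$ be the test function with $m-1$ zeros at each of $t_0,\dots,t_{s-1}$ and $N=n-1-s(m-1)$ zeros at $t_s$. The definition of $m$ gives $N\ge m-1$. Also $N\ge n-q$. This is trivial for $q=n$, and otherwise follows from $s(m-1)\le q-1$.

Write $p=p_++p_-$, where $p_+$ consists of the first $q$ terms. The derivatives of $p_+$ up to order $n$ are bounded by $C\|p\|$ on $[0,\infty)$. At $t_s$, the derivatives of $p_-$ of order less than $n-q$ are the negatives of those of $p_+$. Solving this Vandermonde system gives $|a_i|e^{-\lambda_it_s}\le C\|p\|$ for $i>q$. So the derivatives of $p$ up to order $n$ are bounded by $C\|p\|$ on $[0,t_s+1]$.

Taylor's formula at each $t_i$ now gives
$$k|p(-1)|=\Big|\int pu\Big|\le C\|p\|F^m .$$
By Lemma 1(ii), $F\ge ck^{1/m}$, which proves (a).

(b) In (8), take $h=1$, $\varepsilon=k\log K$ and $R=K^{M/\nu}$. Apply (10) to the first term with $L=0$, and to the second with $L=\log(RK)/|\lambda_n|$. This gives $J(x)\le C\varepsilon$.

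For the restricted control, $R/2\le|x_n|\le e^{MT}$ and $t_s\ge T-1$. Hence $e^{-\nu t_s}\le Ck$. Let $p$ be the test function with $\mu-1$ zeros at each of $t_0,\dots,t_{s-1}$. Since $s(\mu-1)\le q-1$, it lies in $V_q$. Use Taylor's formula on the first $s$ intervals and exponential decay on the last. This gives
$$\varepsilon|p(-1)|\le C\|p\|(F^\mu+k).$$
As $\varepsilon/k\to\infty$, Lemma 1(ii) yields $F\ge c\varepsilon^{1/\mu}$. Therefore $P_r(k)\ge c\varepsilon^{1/\mu-1}$.

(c) Take $h=k$ and $x=kh\,v(-h)$, so that $J(x)\le Ckh$. Let $\alpha\ge0$ be least with $kT+F\le khK^\alpha$. We show that $\alpha\ge\gamma-C/\log K$. Since $\gamma>0$, this implies $kT+F\ge ckhK^\gamma$.

We may assume $\alpha\le\gamma$. Then $T\le hK^\alpha\le1$ and $F\le\tau:=hK^{\alpha-1}\le h$. Write $\bar t_i=\max(h,t_i)=hK^{\sigma_i}$, so that $0=\sigma_0\le\dots\le\sigma_s\le\alpha$.

Let $\mathbf d=(d_0,\dots,d_s)$ be non-negative integers with sum $n-1$. Apply the test function with $d_j$ zeros at $t_j$ to the identity $\Phi(u)=x$. By (1),
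$$kh\prod_j\bar t_j^{\,d_j}\le C\max_i\ \tau^{d_i+1}\prod_{j\ne i}\max(\bar t_i,\bar t_j)^{d_j}. \tag{11}$$
The $i$-th term of the maximum equals $\Psi(\mathbf d+\mathbf 1_i)/\Psi(\mathbf d)$, where $\mathbf 1_i$ is the $i$-th unit vector and
$$\Psi(\mathbf d)=\prod_i\tau^{d_i(d_i+1)/2}\prod_{i<j}\bar t_j^{\,d_id_j}.$$
Choose $\mathbf n=(n_0,\dots,n_s)$ to maximize $\Psi$ among non-negative integer vectors with sum $n$. For any $i$ with $n_i\ge1$, take $\mathbf d=\mathbf n-\mathbf 1_i$. By the choice of $\mathbf n$, the maximum in (11) is attained at this same $i$. Cancelling $h^n$ and taking logarithms to base $K$ gives
$$n_i(1-\alpha+\sigma_i)\le\eta+1+\sigma_i+\sum_{j<i}n_j(\sigma_i-\sigma_j),\qquad \eta=C/\log K .$$
So (2) holds with $\alpha+\eta$ in place of $\alpha$. It holds trivially when $n_i=0$. Hence $\gamma\le\alpha+\eta$.

(d) Take $\varepsilon=k\log K$ and $x=\varepsilon v(-1)$. Using (10) with $L=\nu^{-1}\log\log K$ gives $J(x)\le Ck\log\log K$.

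The test function with zeros $t_1,\dots,t_{n-1}$ gives
$$\varepsilon|p(-1)|\le C\|p\|\,(F+F^2e^{MT}).$$
By Lemma 1(ii), either $F\ge c\varepsilon$ or $e^{MT}\ge c/\varepsilon$. In both cases $kT+F\ge ck\log K$. ∎

### C. Solution to Problem 1

We first treat the two ends of the range of budgets.

**Theorem 1.** *For the system of Section III, with $q$ unstable eigenvalues:*

*(i) If $r\le n-2$, then $P_r(k)=\infty$ for every $k>0$.*

*(ii) If $q<n$, then $P_{n-1}(k)=1+1/k$ for every $k>0$. If $q=n$, then $P_{n-1}(k)\asymp K^{1-1/n}$ as $k\to0$.*

*(iii) If $q=0$, then $P_{2n-2}(k)\asymp\log K/\log\log K$ as $k\to0$. In all other cases with $r\ge2n-2$, $P_r(k)=1$.*

*Proof.* (i) For small $\varepsilon$, the state $\varepsilon v(-1)$ lies in $\mathcal R_0$ by (10). By Lemma 6, it needs at least $n-1$ switchings.

(ii) Let $q<n$. In (8), fix $h=1$ and a small $\varepsilon$, and let $R\to\infty$ with $k$ fixed. Applying (10) to the two terms gives
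$$J(x)\le k|\lambda_n|^{-1}\log R+O(1).$$
By Lemma 6, a control with $n-1$ switchings has no rest, so it costs $(1+k)T$. The bound $|x_n|\le e^{|\lambda_n|T}/|\lambda_n|$ forces $T\ge|\lambda_n|^{-1}\log R-O(1)$. Thus $P_{n-1}(k)\ge1+1/k$, and Proposition 1(i) gives equality. For $q=n$, use Propositions 2(a), 2(c) and 3(a), with $s=0$ and $m=n$.

(iii) Let $q=0$ and $s=n-1$, so that $m=\mu=1$. The lower bound is Proposition 3(d). For $h\le(2M)^{-1}\log\log K$, Proposition 2(a) gives $Q\le C\sqrt{\log K}$. For larger $h$, parts (b) and (c) give $Q\le C\log K/\log\log K$. The remaining cases are Proposition 1(ii). ∎

**Theorem 2.** *For the system of Section III, let $r=n-1+s$ with $1\le s\le n-2$. The following hold as $k=1/K\to0$, with constants depending on the eigenvalues.*

*(i) If $q=n$, or if $q<n$ and $\mu=m$, then $P_r(k)\asymp K^{1-1/m}$.*

*(ii) If $q<n$ and $\mu>m$, then $P_r(k)\asymp(K/\log K)^{1-1/\mu}$.*

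*(iii) If $q=0$, then $P_r(k)\asymp K^\gamma$.*

*(iv) If $0<q<n$ and $\mu<m$, then*
$$c\max\{K^\gamma,(K/\log K)^{1-1/\mu}\}\le P_r(k)\le C\max\{K^\gamma\log K,\ K^{1-1/\mu}\}.$$

*Consequently,*
$$\lim_{k\to0}\frac{\log P_r(k)}{\log(1/k)}=\begin{cases}1-1/m,&q=n,\\ \max\{\gamma,\ 1-1/\mu\},&q<n.\end{cases}$$
*This exponent is at least $1/(n-1)$. Its largest value over systems of order $n$ is $1-1/\lceil(n-1)/s\rceil$, attained whenever $q=n-1$.*

*Proof.* Proposition 3(a)–(c) gives all the lower bounds. For the upper bounds, we use the parts of Proposition 2. Part (c) covers $h\ge c_0K$, so assume $h\le c_0K$. Note that $m\ge2$.

(i) If $q=n$, use (a). Otherwise, use (a) for $h\le1$ and (b) for $h\ge1$.

(ii) Choose $\beta>0$ with $(1-\beta M)/m>1/\mu$. For $h\le\beta\log K$, part (a) gives $Q\le CK^{1-(1-\beta M)/m}$, which is of lower order than the claimed bound. For larger $h$, part (b) gives $Q\le C(K/\log K)^{1-1/\mu}$.

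(iii) Use (d) for $h\le1$. For $h\ge1$, part (b) gives $Q\le C\log K$.

(iv) Use (d) for $h\le K^{-\gamma}$. For larger $h$, use (b) together with $h^{-1}\log(K/h_1)\le2K^\gamma\log K$.

The limit and its lower bound now follow from Lemma 3. Finally, $n/(s+1)\le(n-1)/s$, so $m\le\lceil(n-1)/s\rceil$. For $q<n$, the index $\mu$ obeys the same bound, with equality at $q=n-1$. ∎

### D. Discussion

*1) Truncating the candidate list.* In the candidate sequences of [1], a zero separates any two opposite signs. A candidate with $r$ switchings therefore has at most $\lfloor r/2\rfloor$ sign changes, even if some arcs shrink to length zero. By Lemma 6, the truncated list proposed in [1, Section V-D] contains no feasible control for $\varepsilon v(-h)$ when $r\le2n-3$. Direct reversals restore feasibility for $r\ge n-1$. Theorems 1 and 2 measure the loss that remains when all sequences are allowed.

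*2) Robustness of the hard states.* The function $J_r$ is lower semicontinuous, by compactness of the switching instants on bounded horizons. The function $J$ is upper semicontinuous on $\mathcal R_0$, because a small terminal error can be removed in a short time. The lower bounds therefore hold on open sets of initial states. These sets depend on $k$, and the theorems do not describe a fixed state as $k\to0$.

### E. Example

The example in [1] has $A=\operatorname{diag}(-1,-2)$. Its price is exactly $1+1/k$ with one switching. The price has order $\log K/\log\log K$ with two switchings, and equals one with three.

For $n=4$, Lemma 3 gives $\gamma(4,1)=1/2$ and $\gamma(4,2)=1/3$. Table I lists the resulting prices.

**Table I.** Order of $P_r(k)$ for $n=4$, with $K=1/k$. Starred entries hold up to a factor $\log K$.

| $q$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|
| 0 | $K$ | $K^{1/2}$ | $K^{1/3}$ | $\log K/\log\log K$ |
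| 1 | $K$ | $K^{1/2}$ (∗) | $K^{1/3}$ (∗) | 1 |
| 2 | $K$ | $K^{1/2}$ | $K^{1/3}$ (∗) | 1 |
| 3 | $K$ | $(K/\log K)^{2/3}$ | $K^{1/2}$ | 1 |
| 4 | $K^{3/4}$ | $K^{1/2}$ | $K^{1/2}$ | 1 |

## VI. Conclusion

For three-level control of single input systems with distinct, real, non-zero eigenvalues, we found the growth exponent of the worst-case price of every switching budget as the weight on time tends to zero. Stable systems need $2n-1$ switchings to keep the price bounded, and all other such systems need $2n-2$. The burst constructions attain the best possible exponent for every feasible budget.

Two questions remain. One is whether the logarithmic gap in Theorem 2(iv) can be closed. The other is whether the upper bound with the worst-case exponent holds with a constant that depends only on $n$.
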